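# Inverse absolute and vertex p-center location problems on trees: a quasi-polynomial approximation scheme and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $p$ facilities stand at given vertices of a tree with $n$ edges and positive vertex weights. The inverse absolute (or vertex) $p$-center location problem asks for a cheapest change of the edge lengths, within given bounds and under linear costs, which makes these facilities an absolute (or a vertex) $p$-center. Polynomial algorithms are known for $p=1$. We treat both problems with $p$ as part of the input. For rational data of encoding length $L$, feasibility is decided in $n^{O(\log^5 n)}L^{O(1)}$ time. For feasible instances, a modification which makes the facilities exactly optimal and costs at most $1+\varepsilon$ times the minimum is found in $(n/\varepsilon)^{O(\log^5 n)}L^{O(1)}$ time. Two lower bounds hold already on unweighted trees. Finding the minimum cost is NP-hard, and under the Exponential Time Hypothesis feasibility cannot be decided in $n^{o(\log n)}L^{O(1)}$ time. Under this hypothesis, therefore, every approximation ratio greater than one is attainable in quasi-polynomial time and none is attainable in polynomial time.

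**Keywords:** network center location, inverse optimization, $p$-center, approximation scheme, parametric optimization

## 1 Introduction

Emergency services are usually provided from several stations. The classical model for placing them is the $p$-center problem. In a network with vertex set $V$, vertex weights $w(v)$ and distances $d$, one looks for a set $Y$ of $p$ *sites* which minimizes the *radius*
$$\max_{v\in V} w(v)\,d(v,Y). \tag{1}$$
If every point of the network is a site, an optimal set is an *absolute $p$-center*. If only vertices are sites, it is a *vertex $p$-center*. Kariv and Hakimi [12] showed that both problems are NP-hard on general networks and polynomially solvable on trees.

In the inverse problem the facilities are fixed, and the network is changed at minimum cost until they are optimal. Cai, Yang and Zhang [5] proved that this is NP-hard for one facility in a general directed network. For unweighted trees, Yang and Zhang [20] solved the inverse vertex 1-center problem in polynomial time. Alizadeh and Burkard [1], whose article is our starting point, solved the absolute and the vertex problem on unweighted trees in $O(n^2)$ time if the lengths stay positive, and in at most cubic time in general. Other work on one facility concerns pure augmentation [3], uniform costs [2], Chebyshev and Hamming costs [15], and cycles [14]. Several facilities have been considered for the median objective [4] and the maxian objective [16]. We know of no earlier algorithm or hardness result for the inverse $p$-center problem with variable edge lengths on trees when $p\ge2$.

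The method of [1] rests on Handler's midpoint property [10], which reduces the task to balancing the heights of two trees. With several facilities, a modification also changes the allocation of the customers. Moreover, the obstruction to a better solution is spread over the whole tree. We show that the resulting problem has a quasi-polynomial approximation scheme for arbitrary $p$ and positive weights (Theorem 5.4). On unweighted trees it has no polynomial approximation algorithm at all, assuming the Exponential Time Hypothesis (Theorem 6.2), and its exact solution is NP-hard (Theorem 6.3).

Several known ideas enter the proofs. The optimality criterion restates the duality between covering and dispersion on trees, due to Shier [17] and Tansel et al. [19]. The doubling argument of Section 4 goes back to Gusfield's bound for parametric shortest paths [9]; see Foschini, Hershberger and Suri [7] for monotone piecewise linear functions, and Gajjar and Radhakrishnan [8] for several parameters. Controlling a parameter through a computation with few rounds is in the spirit of Megiddo [13]. Heavy paths are taken from Sleator and Tarjan [18]. The recursive use of the digits of one parameter in Section 6 resembles the constructions of Carstensen [6] and of [8], which bound numbers of breakpoints from below.

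Section 2 states the problem and the optimality criterion. Section 3 analyses a dynamic program for a fixed radius. Section 4 provides a tool for handling parameters, which Section 5 uses to treat all radii simultaneously. The lower bounds are derived in Section 6.

## 2 Problem statement and main solution ideas

### 2.1 Problem statement

Let $T=(V,E)$ be a tree with $n\ge2$ edges and weights $w(v)>0$, and let $S\subseteq V$ be a set of $p\le n$ *facilities*. Each edge has a length $\ell(e)>0$, finite bounds $0\le \ell_{low}(e)\le\ell(e)\le\ell_{upp}(e)$, and cost coefficients $c^+(e),c^-(e)\ge0$. The data are rational and have encoding length $L$. We write $(a)_+=\max(a,0)$. Giving $e$ the new length $x$ costs
$$f_e(x)=c^+(e)\,(x-\ell(e))_+ + c^-(e)\,(\ell(e)-x)_+ .$$
The *inverse absolute (or vertex) $p$-center location problem* asks for new lengths $x(e)$ such that

(i) $S$ is an absolute (or a vertex) $p$-center with respect to $x$,

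(ii) $\ell_{low}(e)\le x(e)\le\ell_{upp}(e)$ for all $e\in E$,

(iii) $\sum_e f_e(x(e))$ is minimum.

Lengths satisfying (i) and (ii) are *feasible*. From now on, $d$ denotes distance with respect to $x$.

### 2.2 Main solution ideas based on an optimality criterion

For $R\ge0$ put $r(v)=R/w(v)$. The *ball* of $v$ is the set of sites at distance strictly less than $r(v)$ from $v$.

We use two partitions of $V$ into subtrees. The first consists of $p$ *districts*, each containing one facility. The second consists of $p+1$ *territories*, each with a distinguished vertex, its *witness*. If $v$ lies in the district of $s$ and in the territory of $u$, let
$$\alpha(v)=d(s,v),\qquad \beta(v)=r(u)-d(u,v).$$
Define $\gamma(\beta,\beta')=(\beta)_++(\beta')_+$ for the absolute problem and $\gamma(\beta,\beta')=\max(\beta,\beta')$ for the vertex problem.

**Theorem 2.1** *(optimality criterion)* *The set $S$ is a $p$-center if and only if there are $R\ge0$, districts, territories and witnesses such that*
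$$\alpha(v)\le r(v)\quad\text{for all } v\in V, \tag{2}$$
$$\gamma(\beta(y),\beta(z))\le x(yz)\quad\text{for all edges } yz \text{ joining two territories.} \tag{3}$$
*In this case $R$ is the radius of $S$, and the balls of the witnesses are pairwise disjoint.*

**Proof.** By (2), the radius of $S$ is at most $R$. By (3), the ball of a witness contains no vertex outside its territory. In the absolute case, (3) also says that two balls entering a boundary edge from opposite ends do not meet. Hence the $p+1$ balls are disjoint. Any $p$ sites miss one of them and so have radius at least $R$.

Conversely, let $S$ be optimal with radius $R$. A shortest path forest rooted in $S$ gives districts satisfying (2). If $R=0$, any territories satisfy (3). If $R>0$, no $p$ sites meet all balls.

For subtrees of a rooted tree, the least number of vertices meeting all of them equals the largest number of disjoint ones. To see this, repeatedly select a subtree whose top vertex is deepest, and discard all subtrees containing that vertex. After a suitable subdivision of the edges, this also applies in the absolute case. So there are $p+1$ disjoint balls. Take their centers as witnesses and extend their vertex sets to a partition of $V$ into subtrees. Each ball contains only vertices of its own territory, and together with disjointness this gives (3). ■

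Once the partitions and witnesses are chosen, minimizing the cost subject to (ii), (2) and (3) is a linear program. Thus $n^{O(p)}$ linear programs solve the problem exactly.

For unbounded $p$ there are two difficulties. First, two real numbers, $\alpha$ and $\beta$, must be passed along each edge. Second, the unknown $R$ links all parts of the tree, and it cannot be rounded because $S$ must become exactly optimal. The main observation is that $\alpha+\beta$ or $\alpha-\beta$ stays constant as long as the directions to the facility and to the witness do not change. When they change repeatedly, all relevant information must pass through a single number on which the rest depends monotonically.

## 3 The budget problem for a fixed radius

In the *budget problem* we are given an integer $B\ge0$ and compact intervals $I_e(b)\subseteq[0,\infty)$, $b=0,\dots,B$, all containing $\ell(e)$. We look for integers $b_e$ and lengths $x(e)\in I_e(b_e)$ such that $S$ is a $p$-center and $\sum_e b_e\le B$ is minimum. Put $\nu=n+B$. The word *poly* stands for a quantity $\nu^{O(1)}$.

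### 3.1 Labels and moves

Root $T$ arbitrarily and build a *composition tree* from the bottom up. Each vertex $v$ gives a *leaf node*. Each edge from $v$ to a child $y$ gives an *edge node*, whose only child is the last node built for $y$. The leaf node of $v$ and these edge nodes are then combined by binary *merge nodes*. All these nodes have *position* $v$. There are $3n+1$ nodes.

Fix $R\ge0$ and let $\Lambda=\max_v r(v)$, which is linear in $R$. A *label* at a node consists of

- a *type* $t=(\sigma,\tau)\in\{+,-\}^2$,
- a *resource* $q=(k,b)$ with integers $0\le k\le p+1$ and $0\le b\le B$,
- a point $z=(\alpha,\beta)\in\mathbb R^2$.

The sign $\sigma=+$ means that the leaf node of the current district's facility lies at or below the node. The sign $\tau$ says the same about the current witness. The resource counts the witnesses and budget units used. Signs are identified with $\pm1$. Labels are derived by the following *moves*.

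**Leaf.** At the leaf node of $v$, take $\sigma=+$, $\alpha=0$ if $v\in S$, and $\sigma=-$, $\alpha=r(v)$ otherwise. Take either $\tau=+$, $\beta=r(v)$, $q=(1,0)$, or $\tau=-$, $\beta=\Lambda$, $q=(0,0)$.

**Merge.** Take labels of the two children with the same point, such that at most one has $\sigma=+$ and at most one has $\tau=+$. Keep the point and add the resources. Each sign becomes $+$ if it is $+$ at one of the children, and $-$ otherwise.

**Edge.** Choose $b$ and $x\in I_e(b)$, and add $(0,b)$ to the resource.

- Either replace $\alpha$ by $\alpha+\sigma x$, or, if $\sigma=+$, perform a *cut*: set $\sigma=-$ and $\alpha=\Lambda$.
- Either replace $\beta$ by $\beta-\tau x$, or, if $\tau=+$, perform a *contact*: set $\tau=-$ and replace $\beta$ by any $\beta'$ with $\gamma(\beta,\beta')\le x$.

**Weakening.** At any node, increase coordinates with sign $+$ and decrease coordinates with sign $-$ by arbitrary nonnegative amounts.

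Let $F_X(t,q)$ be the set of points derivable at node $X$ with type $t$ and resource $q$.

**Lemma 3.1** *There are lengths $x(e)\in I_e(b_e)$ with $\sum_e b_e=b\le B$ which make $S$ a $p$-center of radius $R$ if and only if $F_X((+,+),(p+1,b))\neq\emptyset$ at the root $X$.*

**Proof.** Given such lengths, apply Theorem 2.1. Perform cuts between districts and contacts between territories, and give each node with position $v$ the point $(\alpha(v),\beta(v))$. Since $\alpha(v)\le r(v)\le\Lambda$ and $\beta(v)\le\Lambda$, weakening after leaves and cuts makes this a derivation.

Conversely, by the sign rules, the cuts of a derivation split $T$ into subtrees with one facility each. Its contacts split $T$ into subtrees with one witness each. Within a district, walk from the leaf of the facility upwards through labels with $\sigma=+$ and then downwards through labels with $\sigma=-$. The first coordinate grows by at least the distance travelled. Hence it is at least $\alpha(v)$ at every label with position $v$. In the same way, the second coordinate is at least $\beta(v)$. The leaf moves now give (2). The contacts give (3), because $\gamma$ is nondecreasing. ■

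### 3.2 The size of the label sets

The *value* of a point for type $t$ is $-\sigma\alpha-\tau\beta$. Its level lines have direction $(\sigma,-\tau)$ and are called *diagonals*. A *segment* is a compact interval on a diagonal, possibly a single point. A family of segments *generates* the set of all weakenings of its points. A *chain* for $t$ is a polygonal curve which is totally ordered by weakening and takes every real value exactly once.

The boundary of a set generated by $m\ge1$ segments is a monotone curve with $O(m)$ sides, including one horizontal and one vertical ray. Indeed, between consecutive abscissae of segment ends it is the envelope of at most one horizontal line and one diagonal. This boundary is a chain for the two types which differ from the type of the set in exactly one sign. Note also that sets of type $(-,-)$ are closed under decreasing either coordinate.

The next lemma shows by induction that every $F_X(t,q)$ is generated by finitely many segments.

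**Lemma 3.2** *Apply a move, followed by weakening, to sets generated by finitely many segments. For edge moves let $b$ be fixed.*

(a) *An edge move without cut or contact sweeps each generating segment along its diagonal.*

(b) *After a cut, the result is generated by at most one point. A contact without a cut gives at most one segment for each generating segment.*

(c) *Merging sets of types $(+,-)$ and $(-,+)$ gives a set generated by at most one point.*

(d) *Merging $F$ of type $t\ne(-,-)$ with $G$ of type $(-,-)$ gives a set generated by the intersections of $G$ with the segments of $F$, and at most one further point.*

(e) *If $F$ and $G$ have type $(-,-)$, then $F\cap G$ is generated by its intersections with the diagonals of the segments of $F$ and with at most one further diagonal for each side of $\partial G$.*

**Proof.** In an edge move, a better input permits an output which is at least as good. So only generating segments need be considered, and (a) follows. After a cut, $\alpha$ is fixed and only the best $\beta$ matters.

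For a contact, let the segment be $\{(\alpha_0+\sigma u,\beta_0-u):0\le u\le U\}$, let $\bar x=\max I_e(b)$, and put $s=u+x$. The move is possible exactly if $s\ge\beta_0$. For given $s$ it is best to take the largest $x$, namely $\min(\bar x,s)$. The best output is
$$(\alpha_0+\sigma s,\ \min(\bar x,\,s-c)),$$
where $c=(\beta_0)_+$ in the absolute case and $c=0$ in the vertex case. As $s$ runs through its interval, this point first follows a diagonal of type $(\sigma,-)$ and afterwards only becomes weaker. This proves (b).

In (c), the intersection is closed, bounded from below, and contains the coordinatewise minimum of any two of its points. So it is empty or has a least point.

In (d), let $z\in F\cap G$ be a weakening of a point $z_0$ on a generating segment. Lower the coordinates with sign $+$ to those of $z_0$; this stays in $G$. Then raise the coordinate with sign $-$, if there is one, towards that of $z_0$. Either we reach $z_0$ inside $G$, or we stop in $F\cap\partial G$. The latter can only be necessary when the two signs differ. Then $\partial G$ is a chain for $t$, so $F\cap\partial G$ has a best point.

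In (e), the set $F\cap G$ is generated by its maximal points. A maximal point in the interior of $G$ is maximal in $F$, and so lies on a segment of $F$. Each side of $\partial G$ either lies on a diagonal or contains at most one maximal point. ■

Now follow a fixed diagonal upwards along a path of the composition tree. On it we use the coordinate
$$\xi=\sigma\alpha-\sum \ell(e), \tag{4}$$
where the sum runs over the edges passed so far. A sweep replaces an interval $J$ by $J+(I_e(b)-\ell(e))$, which contains $J$. A merge intersects $J$ with a *window*, that is, a component of the intersection of the diagonal with a set of type $(-,-)$ at the sibling node.

**Lemma 3.3** *Fix a point of the initial interval. After any sequence of sweeps and intersections with windows, the interval is empty or contains this point or an end point of one of the windows used.*

**Proof.** A sweep loses no point. If $J$ meets a window $C$ and contains a point outside $C$, then $J\cap C$ contains an end point of $C$. ■

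Suppose that each sibling set meets the diagonal in at most $c$ intervals, where $c\ge1$. Then the union of the results of *all* such sequences with a given final resource has at most $\text{poly}\cdot c$ components.

For every inner node, choose a child with the most descendants and call it *heavy*. A second child is *light*. The nodes are thereby partitioned into *heavy paths*. The *light height* of a node is the largest number of steps to light children on a downward path from it. It is at most $\log_2(3n+1)$.

**Proposition 3.4** *For every fixed $R$, each set $F_X(t,q)$ is generated by $\nu^{O(\log^2 n)}$ segments. Each set of type $(-,-)$ meets every diagonal, of any type, in $\nu^{O(\log n)}$ intervals.*

**Proof.** Call a segment *new* if it comes from a leaf, from (b) or (c), or is the further point in (d). For $t\ne(-,-)$, all generating segments arise from new ones by sweeps and intersections with windows. We treat the types in turn.

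*Type $(-,+)$.* New segments come from leaves, cuts and (d), so there are poly many. A set of type $(-,-)$ meets a diagonal of this type in at most one half-line. By Lemma 3.3, poly many segments suffice.

*Type $(-,-)$.* New segments come from leaves, cuts, and contacts applied to type $(-,+)$. Again there are poly many. Each generates a convex set, which meets a diagonal in an interval. For this type, sweeps and merges preserve closure under weakening, so they can be carried out on each diagonal separately.

Let $c_h$ be the largest number of intervals on a diagonal at nodes of light height at most $h$. Lemma 3.3, applied along a heavy path, gives $c_h\le\text{poly}\cdot(1+c_{h-1})$. Hence all $c_h$ are at most $c=\nu^{O(\log n)}$.

Let $m_h$ be the corresponding number of generating segments. Apply (e) with $G$ at the light child. Then $\text{poly}\cdot(1+m_{h-1})$ diagonals suffice along the whole heavy path. Thus $m_h\le\text{poly}\cdot c\,(1+m_{h-1})$, and $m_h=\nu^{O(\log^2 n)}$.

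*Type $(+,+)$.* There are poly many new segments, from leaves, (c) and (d). The diagonals are those of type $(-,-)$. So $\text{poly}\cdot c$ segments suffice.

*Type $(+,-)$.* There are $\text{poly}\cdot c$ new segments, from leaves, (d), and contacts applied to type $(+,+)$. The windows are half-lines, so $\text{poly}\cdot c$ segments suffice. ■

## 4 Composition of monotone relations

A set is *semilinear of complexity $\mu$* if it is a Boolean combination of sign conditions on $\mu$ affine forms. In fixed dimension it can be stored as a list of faces of their arrangement. Unions, intersections and projections (by Fourier–Motzkin elimination) then take polynomial time and have complexity polynomial in the total complexity of the input. They increase the encoding length of the coefficients by at most a constant factor.

Repeated projection would increase the complexity too quickly. We prevent this by *pruning*. Let $\Gamma\subseteq\Omega\times\mathbb R^2$ have complexity $\mu$, where $\Omega$ is a convex cell of fixed dimension. Suppose that each fibre $\Gamma_\omega$ is the closure of its interior and has at most $s$ boundary sides.

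In the fibre, each form is constant or defines a line of fixed direction whose offset is affine in $\omega$. The vanishing of a constant form, the coincidence of two lines and the concurrence of three lines are affine equations in $\omega$. These equations split $\Omega$ into $\mu^{O(1)}$ cells, on each of which the line arrangement has a fixed combinatorial structure. On each cell, $\Gamma$ is described by the at most $s$ forms whose lines carry a boundary side. We discard the other forms. Cells of lower dimension are always kept.

A relation in $\mathbb R^2$ is *monotone* if it is closed and a pair $(y,y')$ stays in it when $y$ is increased or $y'$ is decreased.

**Lemma 4.1** *Let a digraph have at most $m\ge2$ nodes and arcs. Let every arc carry a semilinear subset of $\Omega\times\mathbb R^2$ of complexity at most $\mu$ with monotone fibres, where $\Omega$ has fixed dimension. Let $N\ge2$ be a power of two. For two nodes, take the union, over all walks with at most $N$ arcs between them, of the fibrewise compositions of the arc relations. This set is semilinear. Its complexity and the number of operations needed to compute it are*
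$$\left(\mu\, m^{\log N}\right)^{O(\log N)}.$$

**Proof.** The empty walk is given the relation $y'\le y$. In each of $\log_2N$ rounds we double the permitted number of arcs. This is done by composing two current relations and taking the union over the middle node.

For fixed $\omega$, each relation has the form $y'\le g(y)$. Here $g$ is nondecreasing and piecewise linear, possibly with jumps and infinite values. Suppose that all current functions have at most $s$ pieces. A composition of two has $O(s)$ pieces, since the preimage of a breakpoint under a monotone function is an interval. The maximum of $m$ compositions has $O(m^2s)$ pieces, since between their $O(ms)$ breakpoints it is a maximum of $m$ affine functions.

Hence all fibres in all rounds have at most $s^*=\mu^2m^{O(\log N)}$ sides. Prune after every round. Each round then multiplies the number of cells by $(s^*)^{O(1)}$ and needs $(s^*)^{O(1)}$ operations per cell. ■

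## 5 Inverse absolute and vertex p-center location problems

We now regard each $F_X(t,q)$ as a set of triples $(R,\alpha,\beta)$ and compute it at the top node of every heavy path. Fix a heavy path. The sets at the light children of its nodes are called *light sets*. In Subsections 5.1 and 5.2, $R$ ranges over a cell (a point or an open interval) on which all light sets are known and have complexity $\nu^{O(\log^2n)}$.

### 5.1 Derivations without change of type

**Lemma 5.1** *Fix two nodes of the heavy path, a resource at each, and a type $t$. Consider the triples $(R,z,z')$ such that $z'$ at the upper node can be derived from $z$ at the lower node without changing the type along the path. They form a semilinear set which can be computed in $\nu^{O(\log^3n)}$ operations.*

**Proof.** Every merge in such a derivation uses a light set of type $(-,-)$. Move all weakenings of coordinates with sign $-$ to the beginning, and all other weakenings to the end. This can only lower the coordinates at the merges, so the derivation stays valid. It therefore suffices to treat derivations without weakening, and to add one weakening at each end by a projection.

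Such a derivation stays on one diagonal. Take $\omega=(R,z,z')$ as the parameter, with $z$ and $z'$ on the same diagonal. Split the parameter space into $\nu^{O(\log^2n)}$ cells on which the forms describing the light sets have a fixed sequence of sign patterns along this diagonal. On each cell, the end points of all windows are affine in $\omega$. In the coordinate (4), call these end points and $\xi(z)$ the *levels*. By Proposition 3.4 there are $\nu^{O(\log n)}$ of them.

Form a digraph whose nodes consist of a node of the path, a resource, a level $\lambda$ and a sign. At such a node, a number $y\ge0$ stands for the interval $J(y)$ between $\lambda$ and $\lambda\pm y$. Between consecutive path nodes with matching resources, introduce an arc for every choice of $b$, or of a light set and one of its windows $C$. Let $J'$ denote the intervals at the head of the arc. The arc relates $y$ to $y'$ if $y\ge0$ and, respectively,
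$$J'((y')_+)\subseteq J(y)+I_e(b)-\ell(e)\qquad\text{or}\qquad J'((y')_+)\subseteq J(y)\cap C .$$
Walks start at the level $\xi(z)$ with $y=0$. Arcs from the upper node to a terminal express that $y\ge0$ and $\xi(z')\in J(y)$. All these relations are monotone and have constant complexity.

Every point of an interval obtained along a walk is derivable. Conversely, given a derivation, we can keep its current point as the free end of $J(y)$. Indeed, as in Lemma 3.3, the interval on the right-hand side contains both the next point and a level. Hence the walks describe exactly the required triples. Apply Lemma 4.1 with $m=\nu^{O(\log n)}$ and $N=O(n)$. ■

### 5.2 General derivations

A label on the heavy path is a *checkpoint* if its point lies on the line $\alpha=\Lambda$, or on the boundary of a light set which is a chain for the type of the label. The line $\alpha=\Lambda$ is a chain for every type. Thus only poly many chains occur.

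**Lemma 5.2** *Every derivable label on the heavy path has a derivation in which each stretch along the path without a checkpoint in its interior contains at most five moves which change the type.*

**Proof.** The output of a cut is a checkpoint.

Consider a merge which changes only $\sigma$. It leads from type $(-,\tau)$ to type $(+,\tau)$ and uses a point $z$ of a light set $G$ of type $(+,-)$. Decrease $\alpha$ until a point $\bar z\in\partial G$ is reached. Then $\bar z$ is a weakening of $z$ for the old type, and $z$ is a weakening of $\bar z$ for the new type. So the merge can be performed at $\bar z$. Now $\partial G$ is a chain for the types $(-,-)$ and $(+,+)$. Hence the input of the merge is a checkpoint if $\tau=-$, and its output is a checkpoint if $\tau=+$. Merges which change only $\tau$ are treated symmetrically.

The moves just considered can therefore only be the first or the last move of a stretch. All other changes of type are contacts without a cut, or merges leading from $(-,-)$ to $(+,+)$. Such a merge occurs at most once, since only a cut resets $\sigma$. There is at most one contact before it and one after it. ■

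Let $\Psi$ denote derivability along the path with at most five changes of type. For given end nodes, types and resources, $\Psi$ is a union of poly many compositions. Each composition involves at most five single moves and six relations from Lemma 5.1. Hence $\Psi$ can be computed in $\nu^{O(\log^3n)}$ operations.

Form a second digraph. Its poly many nodes consist of a node of the path, a type, a resource and one of the above chains for that type. An arc relates $y$ to $y'$ if $\Psi$ leads from the point of value $y$ on the first chain to the point of value $y'$ on the second.

For fixed $R$ this relation is a finite union of projections of closed polyhedra, so it is closed. It is monotone because chains are ordered by weakening and $\Psi$ allows weakening at both ends. A derivation needs only $O(n)$ checkpoints. By Lemma 4.1, with $\mu=\nu^{O(\log^3n)}$, the relations for all walks of this length are found in $\nu^{O(\log^4n)}$ operations.

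By Lemma 5.2, a label at the top of the path is derivable exactly if it is reached from a leaf label either by $\Psi$ alone, or by $\Psi$, such a walk, and $\Psi$ again. So the sets at the top are obtained in $\nu^{O(\log^4n)}$ operations. By Proposition 3.4, pruning splits the current cell into $\nu^{O(\log^4n)}$ cells on which these sets again have complexity $\nu^{O(\log^2n)}$. This leads to Algorithm 1.

---

**Algorithm 1** finds the optimal value of the budget problem.

1. Build the composition tree and its heavy paths.
2. For every heavy path, in order of increasing light height of its top node:
   - form the common refinement of the partitions of $\{R\ge0\}$ stored at its light children;
   - on each cell, compute the relations of Lemma 5.1, then $\Psi$, and then the sets at the top node;
   - prune, and store the refined partition together with these sets.
3. Return the least $b$ for which the root set of type $(+,+)$ and resource $(p+1,b)$ is nonempty for some $R$. If there is none, report infeasibility.

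---

The algorithm is correct by Lemma 3.1. Each unit of light height multiplies the number of cells by $\nu^{O(\log^4n)}$, so $\nu^{O(\log^5n)}$ operations suffice. Each coefficient results from $O(\log^2n)$ nested rounds, so encoding lengths grow by a factor $2^{O(\log^2n)}$.

To obtain a solution, note that the analysis remains valid if some of the discrete choices in the leaf and edge moves are forbidden. By poly many repetitions we can therefore fix all $b_e$, cuts, contacts and witnesses. The lengths are then found by linear programming. We have proved:

**Proposition 5.3** *The budget problem can be solved in time $\nu^{O(\log^5n)}$ times a polynomial in its encoding length.*

### 5.3 The approximation scheme

Feasibility of the inverse problem is the budget problem with $B=0$ and $I_e(0)=[\ell_{low}(e),\ell_{upp}(e)]$. To handle costs we use standard rounding. Let
$$I_e(b)=\{x\in[\ell_{low}(e),\ell_{upp}(e)] : f_e(x)\le b\Delta\}.$$
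The case $B=0$ finds a solution of cost zero if there is one. Otherwise the minimum cost $C^*$ is the value of one of the linear programs of Section 2. Hence $2^{-P}\le C^*\le2^P$ for a known integer $P=L^{O(1)}$.

For every power of two $Z$ in this range, solve the budget problem with $\Delta=\varepsilon Z/n$ and $B=\lceil2n/\varepsilon\rceil+n$. Keep the cheapest solution found. If $Z\le C^*<2Z$, an optimal modification needs at most $C^*/\Delta+n\le B$ budget units. The solution found for this $Z$ therefore costs at most $C^*+n\Delta\le(1+\varepsilon)C^*$. This gives the main result.

**Theorem 5.4** *Consider the inverse absolute or vertex $p$-center location problem on a tree with positive vertex weights and rational data, where $p$ is part of the input. Feasibility can be decided in $n^{O(\log^5n)}L^{O(1)}$ time. For a feasible instance and $0<\varepsilon\le1$, feasible lengths of cost at most $(1+\varepsilon)C^*$ can be found in $(n/\varepsilon)^{O(\log^5n)}L^{O(1)}$ time.*

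## 6 Lower bounds on unweighted trees

In this section all weights are one. We show that a tree can read the digits of its own radius.

### 6.1 Trees which evaluate terms

A *step function* $\varphi$ is given by rational pairs $(\theta_j,v_j)$, $j=1,\dots,J$, with increasing $\theta_j$ and nondecreasing $v_j$. Its value at $y$ is $v_j$ for the largest $j$ with $\theta_j\le y$, and $-\infty$ if there is no such $j$.

*Terms* in a variable $\rho$ are defined recursively. Both $\rho$ and $-\rho$ are terms, and if $t,t'$ are terms, then so is $t+\varphi(t')$. Repeated subterms are written out in full. A finite system of terms is *solvable* if all its terms are nonnegative for some common $\rho\in[0,1]$.

Given a system, choose an integer $A$ such that $A/10$ exceeds $1$, all $|\theta_j|$, $|v_j|$ and $2J$, and the absolute values of all finite values of subterms. Put $K=100A$. The radius will be $R=K+\rho$. Let $\chi=0$ for the absolute problem and $\chi=1$ for the vertex problem. A *rigid* edge has a fixed length. A *free* edge has initial length $1$ and bounds $[1,K]$. All costs are zero.

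**Modules.** A module contains one facility, joined to a *hub* by a rigid edge of length $K-4A$. A vertex beyond the hub is thus within $R$ of the facility exactly if it is within $4A+\rho$ of the hub. Some leaves of a module are *candidates*. Some vertices $o$ are *ports* and have an *offset* $N(o)$. The *margin* of a candidate $u$ at $o$ is
$$d(u,o)-N(o)-\rho .$$

A *rail* for pairs $(\lambda_j,\kappa_j)$ is a rigid path of length $A$ from a vertex $m$ to a vertex $m'$. At distance $(A+\lambda_j+\kappa_j)/2$ from $m$, a candidate $u_j$ is attached by a rigid edge of length $(A+\lambda_j-\kappa_j)/2$. Hence $d(u_j,m)=A+\lambda_j$ and $d(u_j,m')=A-\kappa_j$.

- *Source for $\rho$.* One candidate and an output port of offset $8A$ are joined to the hub by free edges.
- *Source for $-\rho$.* The same, with both edges rigid of length $4A$.
- *Decoder for $\varphi$.* A rail for the pairs $(2j,\theta_j)$ starts at the hub. An output port of offset $5A$ is joined to the hub by a free edge. An input port of offset $4A$ is joined to $m'$. This last edge is free if $\chi=0$, and rigid of length $3A$ if $\chi=1$.
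- *Adder for $\varphi$.* A rail for the pairs $(v_j/2,\,2j-1)$ starts at a vertex $m$, which is joined to the hub by a free edge. Write the length of this edge as $A+f$. An output port of offset $4A$ is joined to $m$ by a free edge. The first input port has offset $6A$ and is joined to the hub, by a free edge if $\chi=0$ and by a rigid edge of length $4A$ if $\chi=1$. The second input port is $m'$, with offset $A$.

If the whole module is within $R$ of its facility, the margins have the following upper bounds. They are attained simultaneously when the pendant free edges are as long as this condition allows.

| module, candidate | output | (first) input | second input |
|---|---|---|---|
| source for $\pm\rho$ | $\pm\rho$ | | |
| decoder, $u_j$ | $2j$ | $-\theta_j-\chi\rho$ | |
| adder, $u_j$ | $v_j/2-f$ | $v_j/2+f-\chi\rho$ | $1-2j-\rho$ |

**Links.** A link joins an output port $o$ to an input port $o'$. For $\chi=0$ it is a rigid edge of length $2K-N(o)-N(o')$.

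For $\chi=1$ it is a path $o,z,z',o'$. The edges $oz$ and $z'o'$ are rigid, of lengths $K-N(o)-A$ and $K-N(o')-3A$. The edge $zz'$ is free. The vertices $z,z'$ belong to a further module, a *relay*, whose hub $y$ is joined to $z$ by a free edge. The edge from the relay's facility to $y$ is subdivided at distance $1$ from the facility. There the only candidate of the relay is attached by a rigid edge of length $4A$. Its distance from $y$ is $K-1$.

**The tree.** The terms $\pm\rho$ are represented by sources. For $t+\varphi(t')$, link the output of $t'$ to a decoder for $\varphi$. Link this decoder to the second input of an adder for $\varphi$, and link the output of $t$ to the first input of the adder. The output of the adder represents the new term. Finally, link the output of every term of the system to its own decoder for the single pair $(0,0)$.

To every module vertex $g$ which is not a candidate, attach a *blocker*. This is a path $g,g',g''$ with two rigid edges of length $K-1$ and a facility at $g''$.

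Add one more facility $s_0$ with $2-\chi$ pendant leaves, whose edges have bounds $[K,K+1]$. These leaves and $s_0$ are *special*. Join $s_0$ to one hub of each component by a rigid edge longer than the sum of all upper bounds introduced before.

**Lemma 6.1** *The constructed instance is feasible if and only if the system is solvable.*

**Proof.** *Necessity.* Let $S$ be optimal with radius $R$. The special leaves force $R\ge K$. Take $p+1$ witnesses with disjoint balls, and assign each to a nearest facility, a vertex $g'$ always going to $g''$.

A facility other than $s_0$ receives at most one witness. For $g''$, the ball of every assigned witness contains $g'$. For the facility of a module, it contains the neighbour of the facility in that module. Hence at least two witnesses are special. If $R>K+1$, both their balls would contain $s_0$. So $R=K+\rho$ with $\rho\in[0,1]$. For $\chi=0$ the ball of $s_0$ meets the balls of both leaves. Thus in either case exactly two witnesses are special, and every other facility receives exactly one.

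The witness of $g''$ is $g'$ or $g''$, and its ball contains $g'$. So $g$ is not a witness. Furthermore, a module vertex has distance at least $2K-13A>R$ from every facility outside its module. Consequently each module lies within $R$ of its own facility, and its witness is one of its candidates.

Consider a link. Let $\mu,\mu'$ be the margins of the two witnesses at $o,o'$, and suppose that $\mu<A$. We claim that
$$\mu+\mu'+\chi\rho\ge0. \tag{5}$$
For $\chi=0$ the witnesses have distance $2R+\mu+\mu'$, which must be at least $2R$.

For $\chi=1$ their distances to $z$ and $z'$ are $R-(A-\mu)$ and $R-(3A-\mu')$, respectively. The ball of the relay's witness contains $y$, so $x(yz)\ge A-\mu$. The ball of the first witness contains $z$, so $x(zz')\ge3A-\mu'$. Since $x(yz)+x(zz')\le4A+\rho$, inequality (5) follows.

By induction, the output margin of each term is at most its value at $\rho$; in particular it is less than $A$. This is clear for sources. For $t+\varphi(t')$, let the decoder use candidate $j'$ and the adder candidate $j$. Applying (5) to the three links gives
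$$t'\ge\theta_{j'},\qquad j\le j',\qquad t+v_j/2+f\ge0 .$$
The output margin is therefore at most $v_j/2-f\le t+v_j\le t+\varphi(t')$. The final decoders now show that all terms of the system are nonnegative.

*Sufficiency.* Let $\rho$ solve the system, so that all subterms are finite. For $t+\varphi(t')$, choose in both modules the candidate $j$ which defines $\varphi(t')$, and put $f=-t-v_j/2$. All other modules have only one candidate. Let all bounds in the table be attained. Then (5) holds at every link, and all margins have absolute value below $A/2$. In each relay put $x(yz)=A-\mu$ and $x(zz')=3A+\mu+\rho$. Give the edges of the special leaves length $R=K+\rho$. Every vertex is now within $R$ of the facility of its module, its blocker or $s_0$, so (2) holds.

The territories are as follows. Each module forms one, with its chosen candidate as witness, except that $z$ and $z'$ join the territories of $o$ and $o'$. Each pair $\{g',g''\}$ forms one, with witness $g''$. One special leaf forms a territory by itself. The remaining special vertices form the last one, whose witness is the second leaf if $\chi=0$ and $s_0$ if $\chi=1$.

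It remains to check (3). On links with $\chi=0$ it is (5). In a relay it follows from (5) and
$$\beta(y)=1+\rho,\qquad \beta(z)=A-\mu,\qquad \beta(z')=3A-\mu' .$$
On an edge $gg'$ we have $\beta(g')\le2$ and $\beta(g)\le R-4\le K-3$, because every candidate's edge has length at least $4$. On the edges at $s_0$ it is immediate. By Theorem 2.1, $S$ is optimal. ■

### 6.2 Hardness of feasibility and of exact optimization

The Exponential Time Hypothesis [11] implies that 3-SAT with $m$ variables cannot be solved in $2^{o(m)}$ time. Take a formula with $k^2$ variables, padding it if necessary, and with $O(k^6)$ clauses. Split the variables into $k$ groups of size $k$. An assignment is then a sequence of digits $d_1,\dots,d_k\in\{0,\dots,M-1\}$, where $M=2^k$. Put $\eta_i=(2M)^{-i}$.

Let $D_i^+(y)$ be the largest digit $j$ with $y\ge j\eta_i$. Let $D_i^-(y)$ be the smallest digit $j$ with $y\ge-(j+\frac12)\eta_i$. A nondecreasing function of $D_i^+$, or a nonincreasing function of $D_i^-$, is a step function, with value $-\infty$ where no such digit exists. We can therefore define terms by
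$$t_1^\pm=\pm\rho,\qquad t_{i+1}^+=t_i^+-\eta_i\delta_i^-,\qquad t_{i+1}^-=t_i^-+\eta_i\delta_i^+,$$
where $\delta_i^\pm$ abbreviates $D_i^\pm(t_i^\pm)$. The system contains the terms
$$\rho+2\delta_i^+-2\delta_i^-,\qquad i=1,\dots,k. \tag{6}$$

Suppose that these are nonnegative, so that $\delta_i^+\ge\delta_i^-$. If $t_i^-=-t_i^+$, then
$$\delta_i^+\eta_i\le t_i^+\le(\delta_i^-+\tfrac12)\eta_i .$$
Hence $\delta_i^+=\delta_i^-$ and $t_{i+1}^-=-t_{i+1}^+$. By induction, $\rho$ determines digits $d_i=\delta_i^+=\delta_i^-$. Conversely, every digit sequence arises in this way from $\rho=\sum_i d_i\eta_i$, because $\sum_{h>i}d_h\eta_h<\eta_i/2$.

The truth value of a literal is a function $g(d_i)\in\{0,1\}$ of one digit. Write $g=g^++g^-$ with integer-valued functions, $g^+$ nondecreasing and $g^-$ nonincreasing. For each clause add the term
$$\rho-2+2\sum\big(g^+(\delta_i^+)+g^-(\delta_i^-)\big), \tag{7}$$
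where the sum runs over its literals. The constant is absorbed into one step function. When the terms (6) are nonnegative, (7) is nonnegative exactly if the clause is satisfied. So the system is solvable if and only if the formula is satisfiable.

Each $t_i^\pm$ contains $O(2^i)$ step functions with $M$ pairs each, and all numbers have $O(k^2)$ bits. The instance of Lemma 6.1 is thus built in time $2^{O(k)}$ and has $n,L=2^{O(k)}$. A feasibility test running in $n^{o(\log n)}L^{O(1)}$ time would decide the formula in $2^{o(k^2)}$ time. An approximation algorithm also yields a feasibility test, since its output can be checked in polynomial time [12]. We obtain:

**Theorem 6.2** *Under the Exponential Time Hypothesis, feasibility of the inverse absolute or vertex $p$-center location problem, with $p$ part of the input, cannot be decided in $n^{o(\log n)}L^{O(1)}$ time. This holds even on unweighted trees with positive lower bounds on all lengths. In particular, under this hypothesis no polynomial algorithm achieves any approximation ratio.*

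Finally, consider the NP-hard knapsack problem of choosing items with positive sizes $a_i$ and costs $c_i$ so that their total size is at least $D$ and their total cost is minimum. Make the edges of the special leaves rigid of length $K$. The proof of Lemma 6.1 then forces $\rho=0$.

For each item, take a source for $-\rho$ and change its port edge: it has initial length and lower bound $4A-1$, and may be increased to $4A$ at cost $c_i$ per unit. The margin of this source is a variable $y_i\in[-1,0]$, which costs $c_i(1+y_i)$. The proof of Lemma 6.1 applies unchanged with these variables as additional basic terms. Let $\varphi_i$ have the pairs $(-1,0)$ and $(0,a_i)$, and use the single term
$$\rho-D+\sum_i\varphi_i(y_i).$$
It is nonnegative exactly if the items with $y_i=0$ have total size at least $D$. Hence the minimum modification cost equals the knapsack optimum.

**Theorem 6.3** *The inverse absolute and the inverse vertex $p$-center location problem, with $p$ part of the input, are NP-hard on unweighted trees.*

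## 7 Concluding remarks

On trees, passing from one facility to arbitrarily many changes the complexity of inverse center location. Exact optimization becomes NP-hard. Feasibility and approximation take quasi-polynomial time, and under the Exponential Time Hypothesis they cannot be done in polynomial time. By Theorem 5.4, feasibility is not NP-hard unless every problem in NP has a quasi-polynomial algorithm.

Deciding whether a given bound on the weighted Chebyshev cost or the bottleneck Hamming cost can be met is a feasibility problem with tightened length bounds. It is therefore also covered by Theorem 5.4.

The algorithm is meant to locate the complexity of the problem and is not intended for practical use. The gap between the exponents $\log n$ and $\log^5n$ remains open. It is also open whether a polynomial approximation scheme exists when the radius is prescribed, since the proof of Theorem 6.2 depends on the radius being free.

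## References

[1] B. Alizadeh and R.E. Burkard, Combinatorial algorithms for inverse absolute and vertex 1-center location problems on trees, Report 2009-9, Graz University of Technology; *Networks* 58(2011), 190–200.

[2] B. Alizadeh and R.E. Burkard, Uniform-cost inverse absolute and vertex center location problems with edge length variations on trees, *Discrete Applied Mathematics* 159(2011), 706–716.

[3] B. Alizadeh, R.E. Burkard and U. Pferschy, Inverse 1-center location problems with edge length augmentation on trees, *Computing* 86(2009), 331–343.

[4] F. Baroughi Bonab, R.E. Burkard and E. Gassner, Inverse p-median problems with variable edge lengths, *Mathematical Methods of Operations Research* 73(2011), 263–280.

[5] M.C. Cai, X.G. Yang and J.Z. Zhang, The complexity analysis of the inverse center location problem, *Journal of Global Optimization* 15(1999), 213–218.

[6] P.J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. Thesis, University of Michigan, 1983.

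[7] L. Foschini, J. Hershberger and S. Suri, On the complexity of time-dependent shortest paths, *Algorithmica* 68(2014), 1075–1097.

[8] K. Gajjar and J. Radhakrishnan, Parametric shortest paths in planar graphs, *Proc. 60th IEEE Symposium on Foundations of Computer Science*, 2019.

[9] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. Thesis, University of California, Berkeley, 1980.

[10] G.Y. Handler, Minimax location of a facility in an undirected tree graph, *Transportation Science* 7(1973), 287–293.

[11] R. Impagliazzo and R. Paturi, On the complexity of k-SAT, *Journal of Computer and System Sciences* 62(2001), 367–375.

[12] O. Kariv and S.L. Hakimi, An algorithmic approach to network location problems. I: The p-centers, *SIAM J. Appl. Math.* 37(1979), 513–538.

[13] N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, *Journal of the ACM* 30(1983), 852–865.

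[14] K.T. Nguyen, The inverse 1-center problem on cycles with variable edge lengths, *Central European Journal of Operations Research*, doi:10.1007/s10100-017-0509-4.

[15] K.T. Nguyen and A.R. Sepasian, The inverse 1-center problem on trees with variable edge lengths under Chebyshev norm and Hamming distance, *Journal of Combinatorial Optimization* 32(2016), 872–884.

[16] K.T. Nguyen and P.T. Vui, The inverse p-maxian problem on trees with variable edge lengths, *Taiwanese Journal of Mathematics* 20(2016), 1437–1449.

[17] D.R. Shier, A min-max theorem for p-center problems on a tree, *Transportation Science* 11(1977), 243–252.

[18] D.D. Sleator and R.E. Tarjan, A data structure for dynamic trees, *Journal of Computer and System Sciences* 26(1983), 362–391.

[19] B.C. Tansel, R.L. Francis, T.J. Lowe and M.L. Chen, Duality and distance constraints for the nonlinear p-center problem and covering problem on a tree network, *Operations Research* 30(1982), 725–744.

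[20] X. Yang and J. Zhang, Inverse center location problem on a tree, *Journal of Systems Science and Complexity* 21(2008), 651–664.
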